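# When the Monte Carlo lower bound for a stochastic program can be improved, and by how much

Claude

*Autonomous unpublished manuscript*

**Abstract**

The optimal value $z_n^*$ of a sample problem with $n$ i.i.d. observations is, in expectation, a lower bound on the optimal value of a stochastic program under every distribution. We ask whether another statistic of the same observations can share this property with an expectation that is never smaller and sometimes larger. For compact decision sets and bounded costs that are continuous in the decision, we give an exact criterion for each $n$, and it yields a dichotomy. If some pair of decisions contains an optimal solution for every distribution, no improvement exists for any $n$. Otherwise one exists for all large $n$. In the latter case, with finitely many scenarios, the bias can be multiplied by $O(n^{-1/2})$, up to an exponentially small term, on any given compact set of full-support distributions, without being increased anywhere. This factor is sharp in general; the construction does not control variance. For finite decision sets and for one-dimensional convex programs, we also give a closed-form lower bound that is never below $z_n^*$.

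*Keywords:* Stochastic programming; Monte Carlo bounds; Bias; Admissibility; Polynomial approximation

## 1. Introduction

This paper determines when the lower bound of Mak, Morton and Wood [13] can be tightened without additional observations and without assumptions on their distribution. It also measures how much can be gained.

We consider the program

$$\mathrm{SP}\qquad z(P)=\min_{x\in X}F_P(x),\qquad F_P(x)=E_Pf(x,\xi),$$

and its approximation

$$\mathrm{SP}_n\qquad z_n^*=\min_{x\in X}\frac1n\sum_{i=1}^nf(x,\xi^i)=z(\hat P),$$

where $\xi^1,\dots,\xi^n$ are i.i.d. from $P$ and $\hat P$ is their empirical distribution. Throughout, $X$ is a compact metric space and the scenario set $\Xi$ is a Borel subset of a Euclidean space. The cost $f$ is bounded, continuous in $x$ and measurable in $\xi$.

The inequalities $Ez_n^*\le Ez_{n+1}^*\le z(P)$ [13,14] underlie the batch-means confidence intervals of [13]. They hold for every $P$, and we ask the same of any competitor. Let $T=T(\xi^1,\dots,\xi^n)$ be an integrable statistic, which may depend on $f$, $X$ and $\Xi$ but not on $P$.

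- $T$ is *valid* if $E_PT\le z(P)$ for every distribution $P$ on $\Xi$.
- A valid $T$ *dominates* $z_n^*$ if $E_PT\ge E_Pz_n^*$ for every $P$. It *improves* $z_n^*$ if, in addition, the inequality is strict for some $P$.
- $z_n^*$ is *admissible* if no statistic improves it.

Say that *a pair of decisions suffices* if there are $x_1,x_2\in X$ such that, for every $P$, at least one of them solves SP. We show that $z_n^*$ is then admissible for every $n$, and that otherwise it is inadmissible for all large $n$. The threshold between two and three recalls Stein's phenomenon [18], although here it counts decisions and concerns bias.

With finitely many scenarios, the two cases are far apart. In the first, nothing can be gained, although the bias can have order $n^{-1/2}$. In the second, a dominating statistic has bias $O(1/n)$ on any given compact set of full-support distributions. The third decision need not be close to optimal at the distributions where the gain occurs.

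Several methods reduce the bias of $z_n^*$. Partani [15] studies jackknife estimators, and Dentcheva and Lin [6] give conditions under which kernel smoothing with a small enough bandwidth helps. Stockbridge and Bayraksan [19] reduce the bias of gap estimators through the way they partition the sample. Freimer et al. [8] change the sampling scheme. The bagging method of Lam and Qian [11] estimates $Ez_k^*$ for some $k\le n$ with low variance. For the maximum of several means, unbiased estimators generally do not exist [2], and cross-validation reverses the sign of the bias [10]. Polynomial approximation is a standard way to reduce the bias of estimators of nonsmooth functionals [4]. For additive functionals, Hao and Orlitsky [9] obtain comparisons with the plug-in estimator at every distribution, up to an additive slack. These works do not decide whether the exact inequalities $E_Pz_n^*\le E_PT\le z(P)$ can hold for all $P$ with a strict gain.

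Section 2 characterizes admissibility. Section 3 gives the closed-form bound, and Section 4 finds the order of the largest possible bias reduction. Section 5 contains examples, and Section 6 concludes.

## 2. Admissibility of the Monte Carlo bound

Define the regret and the bias by

$$g_x(P)=F_P(x)-z(P),\qquad B_n(P)=z(P)-E_Pz_n^* .$$

The regret is nonnegative and convex in $P$, and

$$E_P\,g_x(\hat P)=B_n(P)+g_x(P). \tag{1}$$

Hence $B_n(P)=\min_xE_Pg_x(\hat P)$. The statistic $z_n^*+R$ dominates $z_n^*$ exactly when

$$0\le E_PR\le B_n(P)\quad\text{for all }P. \tag{2}$$

For finite $A\subset\Xi$, let $\Delta(A)$ be the simplex of distributions on $A$. Let $\Delta_n(A)$ be the set of empirical distributions of samples of size $n$ from $A$. Interiors and neighborhoods are relative to the affine hull of the simplex. Write $p^v=\prod_jp_j^{v_j}$. Under $p\in\Delta(A)$, the probability that $\hat P=b$ is

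$$\pi_b(p)=\binom{n}{nb}p^{nb}.$$

### 2.1. An exact criterion

Let $a$ be the empirical distribution of a sample of size $n$, and let $A$ be its support. Call $a$ a *compromise* if

$$a\in\operatorname{conv}\{b\in\Delta_n(A):g_x(b)>0\}\quad\text{for every }x\in X .$$

In words, for each decision, the sample is a mixture of bootstrap resamples for which that decision is suboptimal.

**Theorem 1.** *The bound $z_n^*$ is inadmissible if and only if some sample of size $n$ is a compromise.*

**Proof.** Let $a$ be a compromise with support $A$. For any $P$ on $\Xi$, put $p_j=P\{j\}$ for $j\in A$. Fix $x$, and write $a$ as a convex combination of points $b$ with $g_x(b)>0$. Then $p^{na}$ is a weighted geometric mean of the numbers $p^{nb}$, so

$$\Pr\{\hat P=a\}\le n!\,\max_bp^{nb}\le\frac{n!}{\min_bg_x(b)}\,E_Pg_x(\hat P).$$

The same combination serves for all decisions near $x$. By compactness, there is $c>0$ such that $c\Pr\{\hat P=a\}\le E_Pg_x(\hat P)$ for all $x$ and $P$. Thus $R=c\,\mathbf 1\{\hat P=a\}$ satisfies (2), and its mean is positive at $P=a$.

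Conversely, let $z_n^*+R$ be an improvement. After averaging over permutations of the sample, we may write $R=R(\hat P)$. Choose $a$ with $R(a)\ne0$, and let $A$ be its support. By (1), (2) and homogeneity,

$$0\le\sum_{b\in\Delta_n(A)}R(b)\pi_b(p)\le\sum_{b\in\Delta_n(A)}g_x(b)\pi_b(p) \tag{3}$$

for all $x$ and all positive vectors $p$.

Suppose $a$ is not a compromise. Then, for some $x$, there is a vector $\vartheta$ with $\vartheta\cdot a>\vartheta\cdot b$ whenever $g_x(b)>0$. Perturb $\vartheta$ so that it takes distinct values on $\Delta_n(A)$. Set $p_j=e^{t\vartheta_j}$ and let $t\to\infty$. The middle sum in (3) is asymptotic to a nonzero multiple of $e^{tn\vartheta\cdot a'}$ for some $a'$ with $\vartheta\cdot a'\ge\vartheta\cdot a$. The right-hand sum has smaller order. This contradicts (3). ∎

The two halves of the proof adapt Reznick's arguments on forms derived from the arithmetic–geometric mean inequality [17] and on Newton polytopes [16].

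### 2.2. Two decisions versus three

**Lemma 1.** *Suppose no pair of decisions suffices. Then there are a finite $A\subset\Xi$, a nonempty open $U\subset\Delta(A)$ and $c_0>0$ with the following property. For all large $n$ and all $x\in X$, every point of $U$ is a convex combination of points $b\in\Delta_n(A)$ with $g_x(b)\ge c_0$. If $\Xi$ is finite, we may take $A=\Xi$.*

**Proof.** The pairs that suffice on $\Delta(A)$ form a closed subset of $X^2$, which shrinks as $A$ grows. If all these sets were nonempty, compactness would give a pair that suffices for all finitely supported distributions. By the law of large numbers, it would suffice for all distributions. So we may fix $A$ such that no pair suffices on $\Delta(A)$.

We claim that, on some segment in the interior of $\Delta(A)$, the concave function $z$ is not piecewise affine with at most two pieces. Suppose otherwise.

The function $z$ is differentiable on a dense set. At each point of this set, its tangent is $p\mapsto F_p(x)$ for any optimal $x$. If at most two tangents occurred, the corresponding decisions would suffice by continuity. So there are three distinct tangents $\ell_1,\ell_2,\ell_3$, at points $p_1,p_2,p_3$.

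On each line through $p_i$, the function $z$ is piecewise affine and differentiable at $p_i$, so it equals $\ell_i$ near $p_i$. Hence the convex set $\{z=\ell_i\}$ has nonempty interior $W_i$. On $W_i$, the other two tangents are strictly larger than $\ell_i$.

On every segment from $W_1$ to $W_2$ we must have $z=\min\{\ell_1,\ell_2\}$. These segments fill an open set, which contains a point $q$ with $\ell_1(q)=\ell_2(q)$. Choose $p\in W_3$ with $\ell_1(p)\ne\ell_2(p)$. On the line through $p$ and $q$, the function $z$ has two pieces that meet at $q$ and a third piece near $p$. This contradiction proves the claim.

Such a segment $[p_-,p_+]$ contains a point $p_0$ for which $z$ is affine on neither $[p_-,p_0]$ nor $[p_0,p_+]$. A decision that is optimal at $p_0$ is therefore suboptimal at both endpoints. By compactness and continuity, there are $c_0,\rho>0$ such that, for every $x$, either

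- $g_x\ge c_0$ on the ball of radius $\rho$ about $p_0$, or
- $g_x\ge c_0$ on both balls of radius $\rho$ about $p_-$ and $p_+$.

Take $\rho$ small enough that these balls lie in $\Delta(A)$. Let $U$ be the open ball of radius $\rho/2$ about $p_0$. A point $p_0+e$ of $U$ lies on the segment $[p_-+e,p_++e]$. Every point of $\Delta(A)$ is a convex combination of points of $\Delta_n(A)$ within distance $O(1/n)$ of it. The conclusion follows in both cases. ∎

**Theorem 2.** *If a pair of decisions suffices, then $z_n^*$ is admissible for every $n$. Otherwise $z_n^*$ is inadmissible for all sufficiently large $n$.*

**Proof.** Suppose $x_1,x_2$ suffice, and let $a$ be an empirical distribution for which, say, $x_1$ is optimal. Every $b$ with $g_{x_1}(b)>0$ satisfies $F_b(x_2)<F_b(x_1)$. Mixtures preserve this inequality, and $a$ violates it. So $a$ is not a compromise.

If no pair suffices, then for large $n$ the set $U$ of Lemma 1 contains a full-support point of $\Delta_n(A)$. That point is a compromise. In both cases, apply Theorem 1. ∎

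Consequently, when a pair suffices, a correction with nonnegative mean either has mean zero under every $P$ or destroys validity. This applies to the jackknife correction, whose mean is a positive multiple of $Ez_n^*-Ez_{n-1}^*$. It also applies to every positive multiple of that correction.

## 3. A closed-form bound

The improvement in the proof of Theorem 1 changes $z_n^*$ at a single empirical distribution. The following bound is also useful for continuous distributions.

Let $n$ be even, and let $u(x)$ and $v(x)$ be the average costs over the two halves of the sample. Put $\bar f=(u+v)/2$, $\rho_u=u-\min u$ and $\rho_v=v-\min v$. For $\lambda>0$, define

$$T_\lambda=\min_{x\in X}\Big[\bar f(x)+\lambda\min\{\rho_u(x),\rho_v(x)\}\Big]. \tag{4}$$

Exchanging the two minima shows that four sample problems determine $T_\lambda$. Their objectives are $u$, $v$, $\bar f+\lambda u$ and $\bar f+\lambda v$.

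**Theorem 3.** *For every sample, $T_\lambda\ge z_n^*$. The inequality is strict exactly when no solution of $\mathrm{SP}_n$ minimizes $u$ or $v$. Moreover, $T_\lambda$ is valid in each of the following cases:*

*(a) $X$ has $M\ge3$ elements and $\lambda\le1/(M-2)$;*

*(b) $X$ is an interval, each $f(\cdot,\xi)$ is convex, and $\lambda\le1/2$.*

**Proof.** The first two assertions follow from (4) and compactness. Since $T_\lambda$ is nondecreasing in $\lambda$, we may take the largest permitted value. Fix $x$ optimal for $P$. It suffices to show that $E[\bar f(x)-T_\lambda]\ge0$.

Let $x_u$ and $x_v$ be minimizers of $u$ and $v$, chosen by the same measurable rule. Put $\mu=\min\{\rho_u(x),\rho_v(x)\}$. By (4),

$$T_\lambda\le\min\{\bar f(x)+\lambda\mu,\ \bar f(x_u),\ \bar f(x_v)\}.$$

When $\rho_u(x)>0$, give $u$ a label. In case (a) the label is $x_u$, and in case (b) it is the side of $x$ on which $x_u$ lies. There are $J=M-1$ and $J=2$ possible labels, respectively. Label $v$ in the same way.

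Suppose $\mu>0$ and the labels agree. In case (a),

$$\bar f(x)-\bar f(x_u)=\tfrac12(\rho_u(x)+\rho_v(x))\ge\mu.$$

In case (b), we may assume that $x_u$ lies between $x$ and $x_v$. Then $v(x_u)\le v(x)$, so $\bar f(x)-\bar f(x_u)\ge\mu/2$. In both cases $\bar f(x)-T_\lambda\ge(J-1)\lambda\mu$. Hence, for every sample,

$$\bar f(x)-T_\lambda\ge\lambda\mu\,\big(J\,\mathbf 1\{\text{the labels agree}\}-1\big).$$

Let $a_j(t)$ be the probability that $\rho_u(x)>t$ and $u$ has label $j$. Since $u$ and $v$ are i.i.d., the right-hand side has expectation

$$\lambda\int_0^\infty\Big[J\sum_{j=1}^Ja_j(t)^2-\Big(\sum_{j=1}^Ja_j(t)\Big)^2\Big]dt.$$

This is nonnegative by the Cauchy–Schwarz inequality. ∎

Adding a penalty with a controlled mean before minimizing is familiar from information relaxations [3]. Here the independence of the two halves supplies the control.

In cases (a) and (b), for a fixed candidate $\hat x$, the statistic $\bar f(\hat x)-T_\lambda$ has expectation at least the optimality gap of $\hat x$. It never exceeds the common-random-numbers gap estimator of [13], and it can replace that estimator in the batch-means procedure. Unlike that estimator, it can be negative.

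## 4. The largest possible bias reduction

In this section $\Xi=\{1,\dots,m\}$ and $d=m-1$. Write $\Delta=\Delta(\Xi)$ and $\Delta_n=\Delta_n(\Xi)$, and let $\Delta^\circ$ be the interior of $\Delta$. Since $z$ is Lipschitz, $B_n(p)=O(n^{-1/2})$ uniformly on $\Delta$.

**Theorem 4.** *Suppose $\Xi$ is finite and no pair of decisions suffices. For every compact $K\subset\Delta^\circ$, there are $C,c>0$ and, for all large $n$, statistics $T_n$ that dominate $z_n^*$ and satisfy*

$$0\le z(p)-E_pT_n\le Cn^{-1/2}B_n(p)+e^{-cn}\qquad(p\in K). \tag{5}$$

*In particular, their bias is $O(1/n)$ on $K$.*

*Suppose also that $X$ is finite, and that two decisions with different cost vectors $f(x,\cdot)$ are both optimal at an interior point of $K$. Then there is $c'>0$ such that every statistic has absolute bias at least $c'/n$ somewhere on $K$. Thus $n^{-1/2}$ in (5) cannot be replaced by $o(n^{-1/2})$.*

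Every form (homogeneous polynomial) of degree $n$ is a linear combination of the $\pi_b$, and hence is the expectation of a statistic. So we seek a form that lies between $0$ and $B_n$ and is close to $B_n$ on $K$.

By (1), $B_n(p)=\sum_b\pi_b(p)g_x(b)$ for any $x$ optimal at $p$. We average this expression over decisions that are optimal within distance about $1/n$ of $p$. The weights are polynomials in the ratios $p_j/p_m$. They leave the degree unchanged, but they blow up near the boundary of $\Delta$. A cutoff repairs this, and the cutoff is where the third decision is needed.

### 4.1. Preliminary estimates

Rescale so that $0\le f\le1$. All statements below hold for sufficiently large $n$, with constants independent of $n$ and $p$.

Let $D(b\|p)$ denote relative entropy, and put $h(p)=1+\max_j\log(1/p_j)$. We use the standard bounds [5, Theorem 11.1.4]

$$(n+1)^{-m}e^{-nD(b\|p)}\le\pi_b(p)\le e^{-nD(b\|p)}. \tag{6}$$

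Entropy is uniformly continuous on $\Delta$. So for each $\varepsilon>0$ there is $\rho>0$ such that

$$|D(b\|p)-D(q\|p)|\le\varepsilon h(p)\quad\text{whenever }|b-q|\le\rho,\ p\in\Delta^\circ. \tag{7}$$

Let $S$ be the set of points of $\Delta^\circ$ that have no neighborhood on which $z$ is affine. This set is closed in $\Delta^\circ$.

**Lemma 2.** *(a) For $q\in S$ and $\varepsilon>0$, we have $B_n(p)\ge e^{-nD(q\|p)-\varepsilon nh(p)}$ for all $p\in\Delta^\circ$.*

*(b) For compact $K\subset\Delta^\circ$, there are $C_0,t_0>0$ with the following property. If $p\in K$, $t=|p'-p|\le t_0$, and $x'$ is optimal at $p'$, then*

$$g_{x'}(p)\le C_0\sqrt n\,t\,e^{C_0nt^2}B_n(p).$$

**Proof.** (a) Take $\rho$ from (7) with $\varepsilon/2$ in place of $\varepsilon$. Since $q\in S$, no $g_x$ vanishes on the whole ball of radius $\rho/2$ about $q$. By compactness of $X$, there is $c>0$ such that each $x$ has some $b\in\Delta_n$ with $|b-q|\le\rho$ and $g_x(b)\ge c$. Now apply (1), (6) and (7).

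(b) Let $x$ be optimal at $p$, and put $q=2p'-p$. Then

$$z(q)\le F_q(x')=2z(p')-F_p(x')\le2F_{p'}(x)-F_p(x').$$

This rearranges to $g_{x'}(p)\le g_x(q)$.

Next, take any $q$ within $2t_0$ of $p$, where $t_0$ is small. Let $\zeta$ be a subgradient of $g_x$ at $q$. On the event $\mathcal E=\{\zeta\cdot(\hat P-q)\ge0\}$ we have $g_x(\hat P)\ge g_x(q)$.

Under $q$, the variable $\zeta\cdot(\hat P-q)$ is an average of centered i.i.d. terms, each bounded by $(\min_jq_j)^{-1/2}$ standard deviations. The Berry–Esseen theorem gives $\Pr_q(\mathcal E)\ge1/4$, uniformly. By the Cauchy–Schwarz inequality,

$$\Pr_q(\mathcal E)^2\le\Pr_p(\mathcal E)\Big(\sum_jq_j^2/p_j\Big)^n\le\Pr_p(\mathcal E)\,e^{Cn|q-p|^2}.$$

Hence $g_x(q)\le16e^{Cn|q-p|^2}B_n(p)$. This proves (b) when $|q-p|\ge n^{-1/2}$.

For closer $q$, apply the same bound at distance $n^{-1/2}$ on the ray from $p$ through $q$. Then use convexity and $g_x(p)=0$. ∎

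The next lemma builds the cutoff from polynomials with a high-order zero, in the spirit of Lorentz's incomplete polynomials [12]. A Laurent polynomial is one that may have negative exponents.

**Lemma 3.** *Let $q\in S$, and let $K\subset\Delta^\circ$ be compact. There are a compact set $K'$ with $K\subset K'\subset\Delta^\circ$, an open neighborhood $V$ of $q$, a constant $c>0$, and nonnegative Laurent polynomials $\theta_n$, homogeneous of degree zero, such that:*

*(i) $\theta_n\ge1-e^{-cn}$ on $K$, and $\theta_n\le1$ on $K'$;*

*(ii) $\theta_n(p)\pi_b(p)\le e^{-cnh(p)}B_n(p)$ for $p\in\Delta^\circ\setminus K'$ and $b\in V\cap\Delta_n$.*

**Proof.** Lemma 1, (1) and the geometric mean argument of Theorem 1 give

$$B_n(p)\ge c_0\,p^{n\omega}\qquad(\omega\in U,\ p\in\Delta^\circ). \tag{8}$$

Since $U$ is open, we can choose $t>0$ and linearly independent integer vectors $v_1,\dots,v_d$, each with coordinate sum zero, such that $q+tv_j\in U$. The functions $s_j=\log p^{v_j}$ map $\Delta^\circ$ homeomorphically onto $\mathbb R^d$. Put

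$$\sigma_+=\max\{0,s_1,\dots,s_d\},\qquad\sigma_-=\max\{0,-s_1,\dots,-s_d\}.$$

Then $h(p)\le C(1+\sigma_++\sigma_-)$.

Fix $\sigma_0\ge1$ such that $t\sigma_0>2\log m$ and all $|s_j|\le\sigma_0$ on $K$. Since $p^{nq}\ge m^{-n}e^{-nD(q\|p)}$, inequality (8) with $\omega=q+tv_j$ yields

$$B_n(p)\ge e^{-nD(q\|p)+nt\sigma_+/2}\quad\text{if }\sigma_+>\sigma_0. \tag{9}$$

Let $N=\lfloor nt/(8d)\rfloor$ and $L=\lfloor Ne^{-2\sigma_0}/2\rfloor$. Define

$$\phi(w)=\sum_{k=L}^N\binom Nkw^k(1-w)^{N-k},\qquad\theta_n(p)=\prod_{j=1}^d\phi\big(e^{-\sigma_0}p^{v_j}\big)^2 .$$

On $[0,1]$, the polynomial $\phi$ is a binomial tail probability, so

$$0\le\phi(w)\le\min\{1,(eNw/L)^L\}.$$

By Chernoff's bound, $\phi\ge1-e^{-cn}$ on $[e^{-2\sigma_0},1]$. For $w\ge1$, we have $|\phi(w)|\le(2w)^N$.

Set $\sigma_1=2\sigma_0+6$ and $K'=\{p:-\sigma_1\le s_j\le\sigma_0\text{ for all }j\}$. These bounds give (i), together with

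$$\theta_n(p)\le\exp\Big(\tfrac14nt\sigma_+\mathbf 1\{\sigma_+>\sigma_0\}-L\sigma_-\mathbf 1\{\sigma_->\sigma_1\}\Big). \tag{10}$$

We claim that, for some $c>0$,

$$\theta_n(p)e^{-nD(q\|p)}\le e^{-2cnh(p)}B_n(p)\qquad(p\notin K'). \tag{11}$$

If $\sigma_+>\sigma_0$, this follows from (9) and (10), because $L$ has order $n$. Otherwise $\sigma_->\sigma_1$, and (10) gives $\theta_n\le e^{-3cnh}$ for small $c$. Lemma 2(a) with $\varepsilon=c$ then gives (11).

Finally, (6), (7) and (11) give (ii) on a small ball $V$ about $q$. ∎

The averaging weights are a variant of Jackson's kernel [7].

**Lemma 4.** *Given $H\ge1$ and $\delta,\Lambda>0$, there are $C,\tau>0$ and polynomials $\kappa_n\ge0$ on $\mathbb R^d$, with integral one over $[-H,H]^d$, such that*

$$\kappa_n(t)\le Cn^d\,e^{-\Lambda n\min\{|t|^2,\tau\}}\prod_j(1+n|t_j|)^{-4}\qquad(t\in[-H,H]^d), \tag{12}$$

$$\kappa_n(t)\le Cn^d\max\{1,2|t|_\infty/H\}^{\delta n}\qquad(t\in\mathbb R^d). \tag{13}$$

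**Proof.** For odd $k\ge3$, define the polynomial $\psi_k$ of degree $k-1$ by

$$\psi_k(\sin\varphi)=\frac{\sin k\varphi}{k\sin\varphi}.$$

On $[-1,1]$ it satisfies the elementary bounds

$$|\psi_k(t)|\le\min\{1,1/(k|t|)\},\qquad|\psi_k(t)|\le e^{-c_*\min\{k^2t^2,1\}},$$

with an absolute constant $c_*>0$. Also $\psi_k(t)\ge2/\pi$ for $|t|\le1/k$. Up to sign, $kt\psi_k(t)$ is a Chebyshev polynomial, so $|\psi_k(t)|\le(2|t|)^{k-1}$ for $|t|\ge1$.

Let $k$ be the largest odd integer below $\delta n/(8d)$. Fix an odd $l\ge3$, and put $r=\lfloor\delta n/(4dl)\rfloor$. Take $\kappa_n$ proportional to

$$\prod_j\psi_k(t_j/H)^4\,\psi_l(t_j/H)^{2r}.$$

This product has degree at most $\delta n$. It is bounded below by a positive constant on $|t|_\infty\le H/k$, so the normalizing factor is $O(n^d)$. This gives (13).

The factors $\psi_l^{2r}$ contribute at most

$$\exp\Big(-\frac{c_*\delta l}{4dH^2}\,n\min\{|t|^2,H^2/l^2\}\Big).$$

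Choosing $l$ large gives (12). ∎

### 4.2. Proof of Theorem 4

*Choice of constants.* Let $K_1\subset\Delta^\circ$ be a compact neighborhood of $K$, and put $Z=S\cap K_1$. If $Z$ is empty, then $B_n$ is exponentially small on $K$ (see the lower estimate below), and we take $T_n=z_n^*$.

Otherwise, apply Lemma 3 at each point of $Z$ and select finitely many neighborhoods $V_i$ that cover $Z$. Let $\theta_n^i$ and $K_i'$ be the associated cutoffs and compact sets. Let $c$ be the smallest of the associated constants, and put $K''=\bigcup_iK_i'$.

Use the coordinates $y(p)=(p_j/p_m)_{j<m}$. Choose $H$ so that $y(K'')$ lies in the interior of $Y=[1/H,H]^d$. For $y'\in Y$, let $x(y')$ be a measurably chosen optimal decision for the distribution with coordinates $y'$.

By Lemma 2(b), there is $\Lambda>0$ such that

$$g_{x(y')}(p)\le C\sqrt n\,|y(p)-y'|\,e^{\Lambda n|y(p)-y'|^2}B_n(p) \tag{14}$$

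for $p\in K''$ and all sufficiently small $|y(p)-y'|$. Take $\kappa_n$ from Lemma 4 with this $\Lambda$ and with $\delta=c/4$. Decrease $\tau$ so that (14) holds whenever $|y(p)-y'|^2\le\tau$.

Last, let $\mathcal B$ be the set of points of $\Delta_n$ within distance $\eta$ of $Z$. We choose $\eta>0$ small enough for three conditions:

1. The $\eta$-neighborhood of $K$ lies in $K_1$.
2. Each $b\in\mathcal B$ lies in some $V_{i(b)}$.
3. For all $b\in\mathcal B$ and $p\in K''$,

$$\pi_b(p)\le e^{\Lambda\tau n/2}B_n(p). \tag{15}$$

Condition 3 follows from (6), (7) and Lemma 2(a), applied at the centers of a sufficiently fine finite cover of $Z$.

*The correction.* Define

$$r_n(p)=\sum_{b\in\mathcal B}\theta_n^{i(b)}(p)\,\pi_b(p)\int_Y\kappa_n(y(p)-y')\,g_{x(y')}(b)\,dy' .$$

This is a Laurent polynomial, homogeneous of degree $n$ and nonnegative on $\Delta^\circ$.

*Upper estimate.* We show that

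$$r_n(p)\le(1+C_1n^{-1/2})B_n(p)\qquad(p\in\Delta^\circ). \tag{16}$$

First consider the terms with $p\notin K'_{i(b)}$. We have $|y(p)-y'|_\infty\le\max\{e^{h(p)},H\}$, so (13) bounds $\kappa_n$ by $Cn^de^{2\delta nh(p)}$. By Lemma 3(ii), these terms sum to at most

$$C(n+1)^{m+d}e^{-cn/2}B_n(p).$$

If any other terms remain, then $p\in K''$ and their cutoffs are at most one. Split their integrals into two regions.

On the region $|y(p)-y'|^2>\tau$, inequalities (12) and (15) bound the contribution by

$$C(n+1)^{m+d}e^{-\Lambda\tau n/2}B_n(p).$$

On the remaining region, extend the sum to all of $\Delta_n$ and use (1). The contribution is at most

$$\int\kappa_n(y(p)-y')\big[B_n(p)+g_{x(y')}(p)\big]dy'.$$

By (12) and (14), this is at most

$$B_n(p)\Big[1+C\sqrt n\int_{\mathbb R^d}n^d|t|\prod_j(1+n|t_j|)^{-4}dt\Big]\le(1+Cn^{-1/2})B_n(p).$$

This proves (16).

In particular, $r_n$ is bounded on $\Delta^\circ$, and by homogeneity it is bounded on bounded subsets of the positive orthant. It therefore has no negative exponents. Otherwise it would blow up as one coordinate tends to zero with the others fixed at generic values. So $r_n$ is a form of degree $n$.

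Let $R_n$ be a statistic with expectation $r_n/(1+C_1n^{-1/2})$. By (16) and continuity, (2) holds on all of $\Delta$. Thus $T_n=z_n^*+R_n$ dominates $z_n^*$.

*Lower estimate.* Let $p\in K$, and let $c_1$ denote a small positive constant.

Suppose $p$ is within $\eta/2$ of $Z$. Hoeffding's inequality gives $\Pr\{\hat P\notin\mathcal B\}\le e^{-c_1n}$. By (1), for every $x$,

$$\sum_{b\in\mathcal B}\pi_b(p)g_x(b)\ge B_n(p)-e^{-c_1n}.$$

Each cutoff is at least $1-e^{-c_1n}$ by Lemma 3(i). The same bound holds for $\int_Y\kappa_n(y(p)-y')\,dy'$ by (12). Hence

$$r_n(p)\ge B_n(p)-3e^{-c_1n}. \tag{17}$$

Suppose instead that $p$ is farther from $Z$. The ball of radius $\eta/2$ about $p$ then misses $S$, so $z$ is affine on it. For $x$ optimal at $p$, the regret $g_x$ vanishes on that ball. Hoeffding's inequality gives $B_n(p)\le e^{-c_1n}$, and (17) holds because $r_n\ge0$.

Since the bias of $T_n$ is $B_n-r_n/(1+C_1n^{-1/2})$, inequality (17) implies (5).

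*Sharpness.* Under the additional hypotheses, $K$ contains a short segment on which $z$ is an affine function minus $\beta|t|$, with $\beta>0$. On this segment, the expectation of any statistic is a polynomial of degree at most $n$. Bernstein's theorem [1] states that every such polynomial differs from $|t|$ by at least a constant times $1/n$ somewhere on $[-1,1]$. Rescaling the segment completes the proof. ∎

Theorem 4 concerns expectations only. Its statistics may fall below $z_n^*$ on individual samples, and we have no useful bound on their variance.

## 5. Examples

**A distant third decision.** Let $\Xi=\{0,2\}$ and $p=P\{2\}$, and consider the piecewise linear recourse cost

$$f(x,\xi)=\max\{|x-\xi|,\ 2|x-\xi|-1\}.$$

For $X=[0,1]$, the two endpoints suffice and $z=\min\{3p,1\}$. At $p=1/3$ the bias of $z_n^*$ is asymptotic to $(\pi n)^{-1/2}$. By Theorem 2, no dominating statistic reduces it at all.

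For $X=[0,2]$, we have $z=\min\{3p,1,3-3p\}$. The added decisions are suboptimal for $p<2/3$, and they change $B_n(1/3)$ by an exponentially small amount. Nevertheless, Theorem 4 now gives a dominating statistic with bias $O(1/n)$ throughout $[0.1,0.9]$. A gain already appears at $n=2$, where

$$Ez_2^*=2p(1-p),\qquad ET_{1/2}=3p(1-p).$$

**Quadratic cost.** Let $X=\Xi=[0,1]$ and $f(x,\xi)=(x-\xi)^2$. If $\bar\xi_u$ and $\bar\xi_v$ are the half-sample means, then

$$T_{1/2}=z_n^*+\tfrac1{12}(\bar\xi_u-\bar\xi_v)^2.$$

The bias falls from $\operatorname{var}(\xi)/n$ to $2\operatorname{var}(\xi)/(3n)$, for every distribution and every even $n$.

**The constant in Theorem 3(a).** Let $X=\{0,\dots,M-1\}$, and let $\xi$ be uniform on $\{1,\dots,M-1\}$. Put $f(0,\xi)=0$ and $f(\xi,\xi)=-1$, and make all other costs large. Then $z(P)=0$.

For $n=2$, the statistic $T_\lambda$ equals $-1$ if the observations agree and $\lambda$ if they differ. Hence

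$$ET_\lambda=\frac{\lambda(M-2)-1}{M-1}.$$

So $T_{1/(M-2)}$ is unbiased here, and no larger $\lambda$ is valid.

**The boundary of the simplex.** Let $X=\Xi=\{1,2,3\}$ and $f(x,\xi)=\mathbf 1\{x\ne\xi\}$. No pair suffices on $\Delta$, but a pair suffices on each edge. By Theorem 2, every dominating statistic retains a bias of order $n^{-1/2}$ at $(1/2,1/2,0)$. By continuity, its supremum bias over $\Delta^\circ$ also has this order. Thus $K$ cannot be replaced by $\Delta^\circ$ in Theorem 4.

## 6. Conclusions and extensions

Among lower bounds that hold in expectation for every distribution, $z_n^*$ is admissible for all $n$ exactly when a pair of decisions suffices. With finitely many scenarios, every other program admits a dominating bound that multiplies the bias by $O(n^{-1/2})$, up to an exponentially small term, on a given compact set of full-support distributions. For finite decision sets with a tie inside that set, this order is the best possible.

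Several questions remain. We have not determined which programs allow the same reduction on the whole simplex, or how much of it survives with infinitely many scenarios. For computation, the most useful extension would be a bound as simple as (4) for convex programs with several first-stage variables.
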